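# A short proof of consistency for robust linear clustering

Claude

*Autonomous unpublished manuscript*

**Summary.** Robust linear clustering fits $k$ affine subspaces to a data set after discarding the worst fitted proportion $\alpha\in(0,1)$ of the observations. García-Escudero, Gordaliza, San Martín, Van Aelst and Zamar (2009) proved that, for an absolutely continuous distribution, the population problem has a solution. They also proved that, when this solution is unique, the solutions and optimal values based on independent samples converge in probability. We give a short proof of both theorems under the same hypotheses, without moment conditions, and obtain almost sure convergence. The trimmed criterion is written as an integral of the distribution function of the squared residuals. In this form it is continuous on a compact parameter space in which subspaces may lie at infinity, and both theorems follow from this one fact.

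**Keywords:** Impartial trimming, Affine subspaces, Strong consistency, Compactification, Weak convergence.

## 1. Introduction

Many clustering methods minimize a sum of squared distances from the observations to $k$ simple objects. A basic question is whether the fitted objects converge as the sample grows. Pollard (1981) answered it for $k$-means. Cuesta-Albertos et al. (1997) did so for trimmed $k$-means, which uses the impartial trimming of Gordaliza (1991) to resist outliers. García-Escudero et al. (2009) applied this trimming to the linear grouping method of Van Aelst et al. (2006), where the objects are affine subspaces.

Their problem is the following. Fix integers $1\le d<p$ and $k\ge1$ and a trimming level $\alpha\in(0,1)$, and put $\beta=1-\alpha$. Let $\mathcal A_d$ be the family of $d$-dimensional affine subspaces of $\mathbb R^p$, and let $\mathcal H_k$ be the family of $k$-element subsets of $\mathcal A_d$. For a finite $H\subset\mathcal A_d$, write $\operatorname{dist}(x,H)$ for the Euclidean distance from $x$ to the nearest member of $H$. Given $x_1,\dots,x_n$ with $n\ge1/\beta$, one solves

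$$
\min_{H\in\mathcal H_k}\ \min_{I\subset\{1,\dots,n\},\ \#I=[n\beta]}\ \frac1{[n\beta]}\sum_{i\in I}\operatorname{dist}(x_i,H)^2, \tag{1}
$$

where $[\cdot]$ is the integer part.

The main theorem of García-Escudero et al. (2009) is the consistency of (1) for absolutely continuous distributions with a unique population solution. There are two obstacles: the retained region moves with $H$, and some of the subspaces might drift to infinity. The original proof follows the retained strips and their radii, separates the bounded subspaces from the escaping ones, and compares the problem with those having fewer groups. It then repeats this analysis for the sample, using three Glivenko–Cantelli classes.

We know of no other proof for general $k$ and $d$, although neighbouring problems have been studied. Croux et al. (2017) treat $k=1$. Brécheteau et al. (2021) prove consistency of trimmed Bregman clustering around points under a moment condition. Maurer et al. (2020) bound the uniform deviations of trimmed clustering and subspace criteria for compactly supported distributions. Trapote-Reglero et al. (2026) prove consistency for a constrained trimmed likelihood built around subspaces, assuming a strictly positive density.

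We remove the first obstacle with an integral formula in which the retained region does not appear. We remove the second by admitting subspaces at infinity as parameter values. The criterion is then jointly continuous in the parameter, the distribution and the retained proportion, and the rest is a compactness argument.

The ingredients have precedents. The integral formula is the distribution function form of the integrated quantile used for the "distance to a measure" (Chazal et al. 2011, 2016), and of the L-statistic in Maurer et al. (2020). Compactification is a standard device in consistency proofs following Wald (1949); see van der Vaart (1998, Section 5.2.1). Consistency of clustering is deduced from continuity in the distribution by Cuesta-Albertos et al. (1997) and Jaffe (2022). The observation that uniqueness forbids an optimum with fewer than $k$ groups goes back to Pollard (1981). Our contribution is to combine these ideas so that strip estimates, the analysis of escaping subspaces and uniform laws of large numbers all become unnecessary.

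## 2. Population problem

Let $P$ be an absolutely continuous distribution on $\mathbb R^p$. For a Borel set $A$ with $P(A)=\beta$, define

$$
V_A(H):=\frac1\beta\int_A\operatorname{dist}(x,H)^2\,dP(x),\qquad
V_{k,\alpha}:=\inf\{V_A(H):\ P(A)=\beta,\ H\in\mathcal H_k\}.
$$

We call $H_0\in\mathcal H_k$ *optimal* if $V_{A_0}(H_0)=V_{k,\alpha}$ for some $A_0$ with $P(A_0)=\beta$.

We first choose coordinates. Let $\mathcal O$ be the set of orthogonal $p\times p$ matrices, written as $[U\ N]$ with $U$ having $d$ columns. Every member of $\mathcal A_d$ has the form

$$
h=\{x:\ N^\top x=a\},\qquad [U\ N]\in\mathcal O,\quad a\in\mathbb R^{p-d}.
$$

The columns of $U$ span the directions of $h$, its nearest point to the origin is $Na$, and its distance from $x$ is $\|N^\top x-a\|$. Allowing $a$ to have infinite coordinates gives the compact metrizable space

$$
\Theta:=\big(\mathcal O\times[-\infty,\infty]^{p-d}\big)^k .
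$$

For $\theta=(U_j,N_j,a_j)_{j=1}^k\in\Theta$, let $H(\theta)$ be the set of subspaces $\{x:N_j^\top x=a_j\}$ for which $a_j\in\mathbb R^{p-d}$. As $\theta$ varies, $H(\theta)$ runs through all subsets of $\mathcal A_d$ with at most $k$ elements. With the convention $\operatorname{dist}(x,\emptyset)=\infty$, we have

$$
D(x,\theta):=\operatorname{dist}(x,H(\theta))^2=\min_{1\le j\le k}\|N_j^\top x-a_j\|^2 .
$$

The map $D:\mathbb R^p\times\Theta\to[0,\infty]$ is continuous, because $(y,a)\mapsto(y-a)^2$ is continuous on $\mathbb R\times[-\infty,\infty]$, and sums and minima are continuous on $[0,\infty]$.

For any distribution $Q$ on $\mathbb R^p$ and any $b\in(0,1)$, put

$$
\Phi(\theta,Q,b):=\frac1b\int_0^\infty\Big(b-Q\{x:D(x,\theta)\le t\}\Big)_+\,dt, \tag{2}
$$

where $u_+=\max(u,0)$. This quantity depends on $\theta$ only through $H(\theta)$, and it does not increase when $H(\theta)$ is enlarged. Our first result identifies it with the trimmed criterion, for the population and for the sample.

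**Proposition 1.** *Let $\theta\in\Theta$ with $H(\theta)\neq\emptyset$.*

*(a) If $P$ is absolutely continuous, then*
$$\Phi(\theta,P,\beta)=\min_{A:\,P(A)=\beta}V_A(H(\theta)),$$
*and the minimum is attained.*

*(b) If $P_n$ is the empirical distribution of $x_1,\dots,x_n$ and $m$ is an integer with $1\le m<n$, then*
$$\Phi(\theta,P_n,m/n)=\min_{\#I=m}\frac1m\sum_{i\in I}D(x_i,\theta).$$

The second result contains all the analysis that we need. It holds for arbitrary distributions.

**Proposition 2.** *If $\theta_n\to\theta$ in $\Theta$, $Q_n\to Q$ weakly and $b_n\to b$ in $(0,1)$, then*
$$\Phi(\theta_n,Q_n,b_n)\to\Phi(\theta,Q,b)\quad\text{in }[0,\infty].$$

Keeping $Q_n=P$ and $b_n=\beta$ fixed yields the existence theorem of García-Escudero et al. (2009).

**Theorem 1.** *If $P$ is absolutely continuous and $\alpha\in(0,1)$, then an optimal $H_0\in\mathcal H_k$ exists.*

All proofs are in the appendix.

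## 3. Sample problem and consistency

Let $X_1,X_2,\dots$ be independent with distribution $P$. Write $P_n$ for the empirical distribution of $X_1,\dots,X_n$, and $V^n_{k,\alpha}$ for the corresponding minimum in (1).

To measure convergence, let $c_h$ be the point of $h\in\mathcal A_d$ nearest to the origin, and set

$$
\rho(h,\tilde h):=\|c_h-c_{\tilde h}\|+\min\|U-\tilde U\|,\qquad
\rho(H,\tilde H):=\min_\sigma\max_{1\le j\le k}\rho(h_j,\tilde h_{\sigma(j)}).
$$

Here $U$ and $\tilde U$ range over orthonormal bases of the direction spaces of $h$ and $\tilde h$, the matrix norm is the Frobenius norm, and $\sigma$ ranges over permutations. By orthogonal invariance, one of the two bases may be fixed in advance. Thus $\rho(H_n,H_0)\to0$ implies that, after relabelling, the distances to the origin converge and unit spanning vectors can be chosen to converge. This is the convergence required by García-Escudero et al. (2009).

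**Theorem 2.** *Let $P$ be absolutely continuous and $\alpha\in(0,1)$. With probability one:*

*(a) $V^n_{k,\alpha}\to V_{k,\alpha}$;*

*(b) if the optimal set $H_0$ is unique, then $\rho(H_n,H_0)\to0$ for every sequence $\{H_n\}_n$ of solutions of (1).*

In particular, both convergences hold in probability, where as usual $H_n$ is understood to be chosen measurably. This is Theorem 2 of García-Escudero et al. (2009).

## 4. Discussion

Proposition 2 replaces several separate steps of the original argument. Continuity in $\theta$ at finite points replaces the comparison of integrals over moving strips. Continuity at the remaining points of $\Theta$ replaces both analyses of escaping subspaces. Joint continuity in $\theta$ and $Q$ replaces the Glivenko–Cantelli classes, and continuity in $b$ accounts for the rounding in $[n\beta]$.

We also avoid proving that an additional group strictly lowers the criterion. For existence, a minimizer with too few subspaces can be completed arbitrarily. For consistency, that same freedom contradicts uniqueness.

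Finally, formula (2) shows why no moments are needed. Its integrand vanishes as soon as the distribution function reaches $b<1$, so the tails of the residuals never enter the integral.

## 5. Appendix: Proofs

Besides elementary integration theory, we use two textbook facts.

**(F1)** With probability one, $P_n\to P$ weakly (Varadarajan's theorem; Dudley 2002, Theorem 11.4.1). In $\mathbb R^p$ this follows from the strong law of large numbers applied to the orthants with rational vertices.

**(F2)** If $Y_n\to Y$ in law, $\theta_n\to\theta$ are non-random and $D$ is a continuous map between metric spaces, then $D(Y_n,\theta_n)\to D(Y,\theta)$ in law (Slutsky's lemma and the continuous mapping theorem; van der Vaart 1998, Theorems 18.10 and 18.11).

### 5.1. Proof of Proposition 1

Let $f\ge0$ be measurable on a probability space with measure $\mu$, and put $S_t=\{f\le t\}$. If $\mu(A)=b$, Tonelli's theorem gives

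$$
\int_Af\,d\mu=\int_0^\infty\mu(A\setminus S_t)\,dt\ \ge\ \int_0^\infty\big(b-\mu(S_t)\big)_+\,dt .
$$

Equality holds if, for each $t$, either $S_t\subset A$ or $A\subset S_t$. It remains to find such a set $A$.

For (a), take $\mu=P$, $b=\beta$ and $f=D(\cdot,\theta)$, which is finite. Each level set $\{f=t\}$ lies in finitely many cylinders $\{x:\|N_j^\top x-a_j\|^2=t\}$, and these are Lebesgue null because $d<p$. Hence $f$ has a continuous distribution function, and we may take $A=S_s$ with $P(S_s)=\beta$.

For (b), take $\mu$ uniform on $\{1,\dots,n\}$, $b=m/n$ and $f(i)=D(x_i,\theta)$. Let $A$ index the $m$ smallest values of $f$, with ties broken arbitrarily. $\square$

### 5.2. Proof of Proposition 2

Put $F_n(t)=Q_n\{D(\cdot,\theta_n)\le t\}$ and $F(t)=Q\{D(\cdot,\theta)\le t\}$. By (F2), $F_n(t)\to F(t)$ for all but countably many $t\in[0,\infty)$. Therefore $g_n:=(b_n-F_n)_+$ converges almost everywhere to $g:=(b-F)_+$. We must show that $\int_0^\infty g_n\to\int_0^\infty g$.

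If $H(\theta)=\emptyset$, then $g\equiv b$, and Fatou's lemma gives $\int_0^\infty g_n\to\infty=\int_0^\infty g$.

Otherwise $F(t)\uparrow1>b$ as $t\to\infty$, so there is a finite $T$ with $F_n(T)\to F(T)>b$. For large $n$ we have $F_n(T)>b_n$, and hence $0\le g_n\le\mathbf 1_{[0,T]}$. Dominated convergence applies. $\square$

### 5.3. Proof of Theorem 1

By Proposition 2, $W:=\Phi(\cdot,P,\beta)$ is continuous on the compact space $\Theta$, so it attains its minimum. By Proposition 1(a), $\min W\le V_{k,\alpha}$.

Let $\theta$ be any minimizer, and let $H=H(\tilde\theta)$ be any member of $\mathcal H_k$ containing $H(\theta)$. Proposition 1(a) provides a set $A$ with $P(A)=\beta$ and

$$
V_{k,\alpha}\le V_A(H)=W(\tilde\theta)\le W(\theta)\le V_{k,\alpha}.
$$

Thus $H$ is optimal, which proves the theorem. We have also shown that $\min W=V_{k,\alpha}$ and that

$$
\text{if }\theta\text{ minimizes }W,\text{ then every }H\in\mathcal H_k\text{ containing }H(\theta)\text{ is optimal.}\qquad\square \tag{3}
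$$

The same argument, with Proposition 1(b), shows that the minimum in (1) is attained.

### 5.4. Proof of Theorem 2

By (F1), it suffices to consider a fixed realization for which $P_n\to P$ weakly. Put $W_n=\Phi(\cdot,P_n,[n\beta]/n)$. Let $H_0$ be optimal, let $H_n$ solve (1), and choose $\theta_0,\theta_n\in\Theta$ with $H(\theta_0)=H_0$ and $H(\theta_n)=H_n$. By Proposition 1(b),

$$V^n_{k,\alpha}=W_n(\theta_n)\le W_n(\theta_0).$$

Every subsequence has a further subsequence along which $\theta_n$ converges to some $\theta\in\Theta$, and it is enough to prove (a) and (b) along the latter. Proposition 2 gives

$$
W(\theta)=\lim W_n(\theta_n)\le\lim W_n(\theta_0)=W(\theta_0)=V_{k,\alpha}=\min W. \tag{4}
$$

Hence $\theta$ minimizes $W$ and $V^n_{k,\alpha}\to V_{k,\alpha}$. This proves (a).

Suppose now that $H_0$ is unique. If $H(\theta)$ had fewer than $k$ elements, it would lie in infinitely many members of $\mathcal H_k$, all optimal by (3). So $H(\theta)$ has $k$ elements, and (3) gives $H(\theta)=H_0$. In particular, all the vectors $a_j$ in $\theta$ are finite. Writing $\theta_n=(U^n_j,N^n_j,a^n_j)_{j=1}^k$, we conclude that

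$$
\rho(H_n,H_0)\le\max_j\big(\|N^n_ja^n_j-N_ja_j\|+\|U^n_j-U_j\|\big)\to0.\qquad\square
$$

**Remark 1.** García-Escudero et al. (2009) pose the population problem only for $\alpha>0$, but they allow $\alpha=0$ in (1). The proofs extend to that case, with criterion values in $[0,\infty]$. Indeed, $\Phi(\theta,Q,1)=\int D(x,\theta)\,dQ(x)$, so Proposition 1 is immediate. In Section 5.2, Fatou's lemma still gives $\Phi(\theta,Q,1)\le\liminf\Phi(\theta_n,Q_n,1)$, which is enough for $W$ to attain its minimum. The strong law for non-negative variables gives $W_n(\theta_0)\to W(\theta_0)$ almost surely. Thus (4) becomes

$$W(\theta)\le\liminf W_n(\theta_n)\le\limsup W_n(\theta_n)\le W(\theta_0)=\min W,$$

and the rest is unchanged.
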